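# A Short Proof of the Decision Boundary Theorem for Two-Class Augmented Naive Bayes Classifiers without V-Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian network-augmented naive Bayes classifiers can be described by polynomial threshold functions. For a binary class, categorical predictors, positive probability tables and a predictor sub-graph without V-structures, Varando, Bielza and Larrañaga proved that the induced decision functions are exactly those sign-represented by an explicit linear space of polynomials. We give a simpler proof of this theorem under the same assumptions. We centre the Lagrange basis polynomials and group the terms of the given polynomial by their last variable. Small multiples of these groups, added to the uniform tables, give the required classifier. No normalizing constant has to be computed or passed along the graph. The same grouping yields the dimension of the space.

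**Keywords:** Bayesian network classifiers, decision boundary, polynomial threshold function, Lagrange basis, perturbation of the uniform distribution

## 1. Introduction

A basic question about a family of classifiers is which decision functions it can produce. Minsky (1961) showed that naive Bayes with binary predictors separates the two classes by a hyperplane. Peot (1996) considered many-valued and dependent predictors. Jaeger (2003) related the expressivity of probabilistic classifiers over binary predictors to the degree of separating polynomials. Varando et al. (2015) studied Bayesian network-augmented naive Bayes (BAN) classifiers with a binary class, categorical predictors and positive probability tables. Their main result, Theorem 10, characterizes the induced decision functions by a linear space of polynomials whenever the predictor sub-graph has no V-structures.

One direction of that theorem follows by taking logarithms. The work lies in the other, where arbitrary coefficients must be turned into tables whose rows sum to one. Varando et al. (2015) normalize the table of one node, compensate by changing the coefficients of another node, and iterate over the graph. Wettig et al. (2003) and Roos et al. (2005) had used this kind of renormalization to identify certain Bayesian network classifiers with logistic regression models. Varando et al. (2018) give a second route. They build an undirected Markov classifier and invoke the equivalence between directed and undirected models in the absence of V-structures (Lauritzen, 1996). The usual proof of that equivalence again eliminates the nodes one at a time.

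In this paper we prove the theorem without the elimination. A decision function depends only on the sign of a polynomial, so we may work arbitrarily close to the uniform distribution. There a product of tables is, to first order, a sum, and normalization is the linear condition that each perturbation sums to zero. One substitution in the polynomial meets this condition at all nodes simultaneously. The proof uses only the definitions.

The ingredients are known. Expanding a function in products of centred factors is the analysis-of-variance decomposition associated with Hoeffding (1948). The closest work in method is that of Evans (2018, Section 5), who uses such terms to describe the tangent cone at the uniform distribution of discrete Bayesian network models, even with latent variables. Our first-order calculation is an elementary case of that description. Our contribution is to observe that this local calculation suffices to obtain every decision function in the theorem. We are not aware of an earlier proof along these lines.

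Section 2 fixes the notation. In Section 3.1 we centre the Lagrange basis, and in Section 3.2 we prove the theorem. The remaining results are by-products: Section 3.3 gives tables with exactly prescribed log-odds, and Section 4 recovers the dimension formula and the counting bounds of Varando et al. (2015). Section 5 concludes.

## 2. Preliminaries

The class variable $C$ takes values in $\{-1,+1\}$. For $i=1,\dots,n$, the predictor $X_i$ takes values in a set $\Omega_i=\{\xi_i^1,\dots,\xi_i^{m_i}\}\subset\mathbb R$ of size $m_i$. We put $\Omega=\Omega_1\times\dots\times\Omega_n$ and $M=|\Omega|=\prod_i m_i$. For $\mathbf x\in\Omega$ and a set of indices $S$, we write $\mathbf x_S=(x_s)_{s\in S}$.

Let $\mathcal G$ be a directed acyclic graph on the predictors. We number its nodes so that every arc goes from a smaller index to a larger one. The set of parents of $i$ is $\mathbf{pa}(i)$, and the *family* of $i$ is $\mathbf{fa}(i)=\{i\}\cup\mathbf{pa}(i)$. A *V-structure* consists of two non-adjacent nodes with a common child. Thus $\mathcal G$ has no V-structures exactly when any two members of a family are adjacent.

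A *BAN classifier* with predictor sub-graph $\mathcal G$ is specified by a prior distribution $p_0(c)$ and by tables $p_i(x_i\mid\mathbf x_{\mathbf{pa}(i)},c)$, each a probability distribution in $x_i$. Its joint distribution is

$$P(\mathbf x,c)=p_0(c)\prod_{i=1}^n p_i(x_i\mid\mathbf x_{\mathbf{pa}(i)},c).\tag{1}$$

We call the classifier *positive* if all entries of $p_0,\dots,p_n$ are positive. It *induces* the decision function that maps $\mathbf x$ to the class maximizing $P(\mathbf x,c)$. Ties go to a class $c_0$, fixed once and for all. The classifiers we construct have no ties, so our results also hold if classifiers with ties are excluded.

**Definition 1** *A polynomial $r$ sign-represents a decision function $f:\Omega\to\{-1,+1\}$ if $f(\mathbf x)\,r(\mathbf x)>0$ for all $\mathbf x\in\Omega$.*

## 3. Polynomial Threshold Functions and Probability Tables

We first rewrite the polynomials in a form suited to probability tables, and then read off the tables.

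### 3.1 Centred Lagrange Basis

The Lagrange basis polynomials over $\Omega_i$ are

$$\ell_j^{\Omega_i}(x_i)=\prod_{k\ne j}\frac{x_i-\xi_i^k}{\xi_i^j-\xi_i^k},\qquad j=1,\dots,m_i.$$

On $\Omega_i$, the polynomial $\ell_j^{\Omega_i}$ is the indicator of the point $\xi_i^j$. Following Varando et al. (2015), let $\mathcal P_{\mathcal G}$ be the space of polynomials

$$r(\mathbf x)=\sum_{i=1}^n\sum_{j=1}^{m_i}\ell_j^{\Omega_i}(x_i)\sum_{\mathbf k\in\mathbb M_i}\beta_i(j|\mathbf k)\prod_{s\in\mathbf{pa}(i)}\ell_{k_s}^{\Omega_s}(x_s),\qquad\beta_i(j|\mathbf k)\in\mathbb R,\tag{2}$$

where $\mathbb M_i=\prod_{s\in\mathbf{pa}(i)}\{1,\dots,m_s\}$. If $i$ has no parents, the inner sum is a single coefficient $\beta_i(j)$.

The coefficients $\beta_i(j|\mathbf k)$ list the values of the $i$th summand at the configurations of $\mathbf x_{\mathbf{fa}(i)}$. So, as functions on $\Omega$, the elements of $\mathcal P_{\mathcal G}$ are exactly the sums

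$$\sum_{i=1}^n h_i(\mathbf x_{\mathbf{fa}(i)})\tag{3}$$

with arbitrary real functions $h_i$.

**Definition 2** *A function $g:\Omega\to\mathbb R$ is centred at $i$ if it depends only on $\mathbf x_{\mathbf{fa}(i)}$ and $\sum_{x_i\in\Omega_i}g(\mathbf x)=0$ for all values of the other variables.*

**Lemma 3** *If $\mathcal G$ has no V-structures, every $r\in\mathcal P_{\mathcal G}$ can be written as $r=g_0+g_1+\dots+g_n$, where $g_0$ is constant and $g_i$ is centred at $i$ for $i=1,\dots,n$.*

**Proof** The polynomial $u_{s,j}=\ell_j^{\Omega_s}-1/m_s$ sums to zero over $\Omega_s$. Substitute $\ell_j^{\Omega_s}=1/m_s+u_{s,j}$ throughout (2) and multiply out. The result is a constant $g_0$ plus a linear combination of products

$$\prod_{s\in S}u_{s,j_s}(x_s),$$

where each $S$ is a non-empty subset of some family.

Take one such product and let $i=\max S$. The other members of $S$ are adjacent to $i$, because there are no V-structures. Being smaller than $i$, they are parents of $i$. The only factor involving $x_i$ sums to zero over $\Omega_i$, so the product is centred at $i$. Let $g_i$ be the sum of the terms with $\max S=i$. ■

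### 3.2 Bayesian Network-Augmented Naive Bayes

The passage from a classifier to a polynomial is the usual log-odds computation, and holds for every $\mathcal G$.

**Lemma 4** *The decision function induced by a positive BAN classifier with predictor sub-graph $\mathcal G$ is sign-represented by a polynomial in $\mathcal P_{\mathcal G}$.*

**Proof** By (1), the log-odds $L(\mathbf x)=\ln P(\mathbf x,+1)-\ln P(\mathbf x,-1)$ has the form (3), with the constant from the prior included in $h_1$. Take $\delta>0$ smaller than every non-zero value of $|L|$. Then $L+c_0\delta$ also has the form (3), and its sign is the induced decision function. ■

We can now prove the theorem of Varando et al. (2015, Theorem 10).

**Theorem 5** *Let $\mathcal G$ be a directed acyclic graph without V-structures on the categorical predictors $X_1,\dots,X_n$. A decision function $f:\Omega\to\{-1,+1\}$ is sign-represented by a polynomial of the form (2) if and only if it is induced by a positive BAN classifier with predictor sub-graph $\mathcal G$.*

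**Proof** Lemma 4 is the *if* part. Conversely, let $r\in\mathcal P_{\mathcal G}$ sign-represent $f$, and write $r=g_0+\dots+g_n$ as in Lemma 3. For $\varepsilon>0$ set

$$p_0(c)=\frac{1+c\,\varepsilon g_0}{2},\qquad p_i(x_i\mid\mathbf x_{\mathbf{pa}(i)},c)=\frac{1+c\,\varepsilon g_i(\mathbf x)}{m_i}.\tag{4}$$

The prior sums to one. Since $g_i$ is centred at $i$, the table $p_i$ depends only on the indicated variables and sums to one over $x_i$. All entries are positive for small $\varepsilon$. Hence (4) defines a positive BAN classifier with predictor sub-graph $\mathcal G$, and

$$2M\,P(\mathbf x,c)=\prod_{i=0}^n\bigl(1+c\,\varepsilon g_i(\mathbf x)\bigr)=1+c\,\varepsilon\,r(\mathbf x)+O(\varepsilon^2).\tag{5}$$

The set $\Omega$ is finite and $f(\mathbf x)r(\mathbf x)>0$ on it. So, for all sufficiently small $\varepsilon$, we have $P(\mathbf x,f(\mathbf x))>P(\mathbf x,-f(\mathbf x))$ for every $\mathbf x\in\Omega$. ■

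In naive Bayes and tree augmented naive Bayes, each node of $\mathcal G$ has at most one parent, so both are covered. For naive Bayes, Lemma 3 just subtracts from each $h_i(x_i)$ its mean.

**Remark 6** *The elimination argument exponentiates the coefficients of a node, which creates a normalizing term such as $\ln\sum_j e^{\beta_i(j|\mathbf k)}$. One must find another family that can absorb this term, update its coefficients, and order the updates so that no finished table is disturbed. The table at a root then involves nested normalizing terms from its descendants. None of these steps occurs above. Each term of (2) is expanded independently of the others, and for fixed $\varepsilon$ the entries in (4) are affine functions of the coefficients $\beta_i(j|\mathbf k)$.*

**Remark 7** *The choice of $\varepsilon$ can be made explicit. Put $\gamma=\min_{\Omega}|r|$ and $B=\max_{\Omega}\sum_{i=0}^n|g_i|$, so that $0<\gamma\le B$. Any $\varepsilon>0$ with $\varepsilon^2<\gamma/B^3$ works. Indeed, $\varepsilon B<1$ gives positivity. By (5),*

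$$M\bigl(P(\mathbf x,+1)-P(\mathbf x,-1)\bigr)=\varepsilon r(\mathbf x)+\varepsilon^3e_3+\varepsilon^5e_5+\cdots,$$

*where $e_k$ is the $k$th elementary symmetric function of $g_0,g_1(\mathbf x),\dots,g_n(\mathbf x)$. Since $|e_k|\le B^k/k!$, the terms after the first have total absolute value at most $(\varepsilon B)^3<\varepsilon\gamma$.*

**Example 1** *Let $\mathcal G$ be $X_1\to X_2$, with $\Omega_1=\{0,1\}$ and $\Omega_2=\{0,1,2\}$. The polynomial*

$$r(x_1,x_2)=6\,x_1\,\frac{x_2(x_2-1)}{2}-2$$

*equals $4$ at $(1,2)$ and $-2$ elsewhere on $\Omega$. With $u=x_1-\frac12$ and $v=\frac{x_2(x_2-1)}2-\frac13$ we get*

$$r=6\left(\tfrac12+u\right)\left(\tfrac13+v\right)-2=\underbrace{-1}_{g_0}+\underbrace{2u}_{g_1}+\underbrace{3v+6uv}_{g_2}.$$

*Table 1 shows the joint distribution given by (4) with $\varepsilon=1/10$. The class $+1$ is chosen only at $(1,2)$, as required.*

| $(x_1,x_2)$ | $g_0$ | $g_1$ | $g_2$ | $12\,P(\mathbf x,+1)$ | $12\,P(\mathbf x,-1)$ |
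|---|---|---|---|---|---|
| $(0,0),(0,1),(0,2)$ | $-1$ | $-1$ | $0$ | $0.810$ | $1.210$ |
| $(1,0),(1,1)$ | $-1$ | $1$ | $-2$ | $0.792$ | $1.188$ |
| $(1,2)$ | $-1$ | $1$ | $4$ | $1.386$ | $0.594$ |

Table 1: Centred terms and joint probabilities in Example 1

### 3.3 Exact Log-Odds

The elimination argument gives slightly more than Theorem 5 states: it realizes $r$ itself as the log-odds. This too follows from Lemma 3 without iteration, by a different choice of tables.

**Corollary 8** *If $\mathcal G$ has no V-structures, then for every $r\in\mathcal P_{\mathcal G}$ there is a positive BAN classifier with predictor sub-graph $\mathcal G$ such that $P(\mathbf x,+1)/P(\mathbf x,-1)=e^{r(\mathbf x)}$ on $\Omega$.*

**Proof** Let $w(t)=t/(1-e^{-t})$, with $w(0)=1$, be the classical generating function of the Bernoulli numbers. It is positive on $\mathbb R$ and satisfies

$$w(t)-w(-t)=t,\qquad w(t)/w(-t)=e^t.$$

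Write $r=g_0+\dots+g_n$ as in Lemma 3. Since $g_i$ is centred at $i$, the first identity shows that $Z_i(\mathbf x_{\mathbf{pa}(i)})=\sum_{x_i\in\Omega_i}w(c\,g_i(\mathbf x))$ is the same for $c=+1$ and $c=-1$. Set

$$p_0(c)=\frac{w(c\,g_0)}{w(g_0)+w(-g_0)},\qquad p_i(x_i\mid\mathbf x_{\mathbf{pa}(i)},c)=\frac{w(c\,g_i(\mathbf x))}{Z_i(\mathbf x_{\mathbf{pa}(i)})}.$$

These are positive probability tables. The denominators cancel in $P(\mathbf x,+1)/P(\mathbf x,-1)$, and by the second identity this ratio is $\prod_{i=0}^n e^{g_i(\mathbf x)}=e^{r(\mathbf x)}$. ■

## 4. Expressive Power of BAN Classifiers without V-Structures

Varando et al. (2015) bound the number of induced decision functions in terms of the dimension of $\mathcal P_{\mathcal G}$. They compute this dimension in detail for naive Bayes and state the general formula as their Lemma 13. Our decomposition gives the general case directly.

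**Lemma 9** *If $\mathcal G$ has no V-structures, then $\mathcal P_{\mathcal G}$ has dimension*

$$d=1+\sum_{i=1}^n(m_i-1)\prod_{s\in\mathbf{pa}(i)}m_s.$$

**Proof** The polynomials (2) have degree less than $m_i$ in each $x_i$, so we may identify them with their restrictions to $\Omega$. Let $V_0$ be the space of constants and $V_i$ the space of functions centred at $i$. By (3) and Lemma 3, $\mathcal P_{\mathcal G}=V_0+\dots+V_n$.

If $g\in V_s$ and $h\in V_i$ with $s<i$, then $g$ does not depend on $x_i$. Summing first over $x_i$ gives $\sum_{\mathbf x\in\Omega}g(\mathbf x)h(\mathbf x)=0$. The spaces are therefore orthogonal, and their dimensions add. For $i\ge1$, an element of $V_i$ has $m_i-1$ free values for each configuration of the parents of $i$. ■

We use one external result, and only in this section: a $d$-dimensional linear subspace of $\mathbb R^M$ meets at most $2\sum_{k=0}^{d-1}\binom{M-1}{k}$ open orthants (Flatto, 1970). We apply it as Varando et al. (2015, Corollary 18) do.

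**Corollary 10** *Suppose that $\mathcal G$ has no V-structures, and let $d$ be as in Lemma 9. The number $N$ of decision functions induced by positive BAN classifiers with predictor sub-graph $\mathcal G$ satisfies*

$$2^d\le N\le2\sum_{k=0}^{d-1}\binom{M-1}{k}.$$

**Proof** By Theorem 5, $N$ is the number of open orthants of $\mathbb R^\Omega$ that meet $\mathcal P_{\mathcal G}$. This gives the upper bound. Since $\mathcal P_{\mathcal G}$ has dimension $d$, there are $d$ points of $\Omega$ at which its elements take arbitrarily prescribed values. Prescribe any of the $2^d$ patterns of values $\pm1$ there. Adding a small positive constant removes any zeros on the rest of $\Omega$ and keeps these $d$ signs. This gives the lower bound. ■

## 5. Conclusions

We have given a direct proof of the polynomial characterization of positive two-class BAN classifiers over categorical predictors without V-structures. The construction of the classifier consists of one substitution, in Lemma 3, and the first-order expansion (5). It also shows that every decision function of such a model can be induced by tables arbitrarily close to uniform.

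The absence of V-structures is used once, to show that the last variable of each product has the others as parents. For an arbitrary directed acyclic graph, the same proofs show that the induced decision functions include those sign-represented by $V_0+\dots+V_n$ and are among those sign-represented by $\mathcal P_{\mathcal G}$. An exact description in the presence of V-structures is not attempted here.
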